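# The Minimax Regret of Sleeping Bandits under Arbitrarily Correlated Action Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit problems in which an adaptive adversary sets the rewards and the available actions are drawn on each round from an unknown joint distribution $P$. The best known bound, $\tilde{\mathcal O}(\sqrt{nT})$ for $n$ actions and $T$ rounds, is a worst case over $P$. We determine the minimax regret of each $P$ separately, in terms of the value $\Gamma_T(P)$ of an explicit concave program. If at most one action is ever available alone, the minimax regret is $\Theta(\Gamma_T(P))$, with universal constants, for all correlations and all horizons. For the remaining distributions we determine it up to a factor $\sqrt{\log n}$, and show that it can exceed $\Gamma_T(P)$ by this factor. Our algorithms run in polynomial time and know neither $P$ nor $T$. In particular, we obtain regret $\mathcal O(\sqrt{nT})$ for every $P$, with no logarithmic factor.

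## 1 Introduction

In many repeated decision problems only some of the actions can be used on a given round. A natural benchmark is then a fixed ranking of the actions, which always plays its highest available entry (Kleinberg et al., 2008). Kanade, McMahan and Bryan (2009) showed that this benchmark can be approached efficiently when availability is random and rewards are adversarial. Their main theorem bounds the bandit regret by $\mathcal O(n^{4/5}T^{4/5}\log T)$ for $T=\Omega(n^4)$. Schneider and Zimmert (2023) reduced this to $\tilde{\mathcal O}(\sqrt{nT})$ against an oblivious adversary.

The latter rate is nearly optimal because the model contains the ordinary bandit problem, in which nothing sleeps. That leaves open how hard the problem is for the availability distribution one actually faces. This paper answers that question, with no independence assumption between actions.

**Notation and Formal Model:** The actions are $1,\dots,n$, and $P$ is a distribution on sets of actions. Round $t$ has two steps.

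*Step 1:* The adversary picks $r^t\in[0,1]^n$. It may randomize, and it may use everything that happened on earlier rounds, including the algorithm's coin flips. Then $A^t\sim P$ is drawn, independently of all that precedes.

*Step 2:* The algorithm sees $A^t$, plays some $a^t\in A^t$, and observes only $r^t[a^t]$. If $A^t$ is empty, nothing is played or earned.

An *action list* $\sigma$ is an ordering of the actions, and $\sigma(A)$ is its first entry in $A$. As in Theorem 2 of Kanade et al. (2009), the regret is
$$\Re_T=\max_\sigma\ \mathbb E\sum_{t=1}^T\big(r^t[\sigma(A^t)]-r^t[a^t]\big).$$
The *minimax regret* $\Re^*_T(P)$ is the smallest regret that an algorithm knowing $P$ and $T$ can guarantee against all adversaries.

A *policy* $\pi$ assigns to each nonempty $A$ a distribution $\pi(\cdot\mid A)$ on $A$. Its *load* is the vector $x$ with $x_a=\mathbb E_{A\sim P}\,\pi(a\mid A)$. Let $K(P)$ be the set of all loads, and let $\ell(\sigma)$ be the load of $\sigma$. A round is *forced* if exactly one action is available, and we write $s_a=P(\{a\})$. Every load satisfies $x\ge s$ and has coordinate sum $P(A\neq\emptyset)$.

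Let $\varphi(v)=\sqrt{1+v}-1$. This function lies between $\frac13\min(v,\sqrt v)$ and $\min(v,\sqrt v)$. Define
$$F_T(x)=\sum_a\varphi(Tx_a),\qquad \Psi_T(P)=\max_{x\in K(P)}F_T(x),\qquad \Gamma_T(P)=\Psi_T(P)-F_T(s).$$
Thus $\Gamma_T\le\Psi_T\le\sqrt{nT}$, and $\Gamma_T=\Psi_T$ when there are no forced rounds. Throughout, $C$ denotes a universal constant, not always the same one. Theorems 1–3 show that for every $P$ and $T$,
$$\frac{\Gamma_T(P)}{16}\ \le\ \Re_T^*(P)\ \le\ C\min\Big\{\Psi_T(P),\ \sqrt{1+\ln n}\;\Gamma_T(P)\Big\}.$$

**Related Work:** Table 1 lists the earlier bounds. The closest is that of Schneider and Zimmert (2023), for which Huang and Huang (2024) give a high-probability version. None of these bounds identifies the regret of a given distribution. Nguyen and Mehta (2024) study regret against single actions, which is a different benchmark.

| Availability distribution | Bound | Reference |
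|---|---|---|
| Arbitrary | $\mathcal O((nT)^{4/5}\log T)$ | Kanade et al. (2009) |
| Arbitrary | $\tilde{\mathcal O}((nT)^{2/3})$ | Neu and Valko (2014) |
| Arbitrary, known | $\tilde{\mathcal O}(\sqrt{nT})$ | Balseiro et al. (2019) |
| Independent / arbitrary | $\tilde{\mathcal O}(n^2\sqrt T)$ / $\tilde{\mathcal O}(\sqrt{2^nT})$ | Saha et al. (2020) |
| Arbitrary | $\tilde{\mathcal O}(\sqrt{nT})$ | Schneider and Zimmert (2023) |
| Arbitrary | $\mathcal O(\Psi_T(P))$, at most $\mathcal O(\sqrt{nT})$ | Theorem 1 |
| At most one action ever forced | $\Theta(\Gamma_T(P))$ for each $P$ | Corollary 1 |
| Arbitrary | within $\mathcal O(\sqrt{\log n})$ of optimal for each $P$ | Theorems 2 and 3 |

Table 1: Bandit regret with stochastic availability and adversarial rewards.

We use several ideas from earlier work.

- The embedding $\ell$ and Lemma 1(a) are essentially due to Kanade et al. (2009).
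- Our regularizer is a shifted form of the square-root regularizer of Audibert and Bubeck (2009).
- Waiting times serve as importance weights in Neu and Valko (2014) and in the geometric resampling of Neu and Bartók (2016). Kulkarni et al. (2026) take the resampling trials from later episodes of a Markov decision process. Our estimator belongs to this family, and Lemma 2 adds an analysis of overlapping waits.
- Our lower bound combines Assouad's hypercube method with rewards centered at the learner's posterior mean. Such centering also appears in a lower bound for drifting linear bandits (arXiv:2612.50364).

**A Motivating Example** Ads that share a budget or a keyword become eligible together. Suppose that two default ads are always eligible, and that each of $k$ other ads is eligible on a $1/k$ fraction of queries. If these ads take turns, the minimax regret is $\Theta(\sqrt{kT})$ for $T\ge k$. If they appear together, it is $\Theta(\sqrt T)$ (Section 3). The marginal availabilities are the same in both cases, so a tight bound must depend on the joint distribution.

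## 2 Algorithms and Analysis

We begin with the geometry of $K=K(P)$. Proofs of all lemmas are in Appendix A. We often use the fact that, for $0\le v\le v'$,
$$\frac{v'-v}{2\sqrt{1+v'}}\le\varphi(v')-\varphi(v)\le\frac{v'-v}{\sqrt{1+v'}}.\tag{1}$$

**Lemma 1.**

*(a) The load of a policy maximizes $v\cdot x$ over $K$ if and only if, on each set of positive probability, the policy plays only available actions of largest $v_a$. The set $K$ is the convex hull of the vectors $\ell(\sigma)$.*

*(b) Let $x^*$ maximize $F_m$ over $K$, and let $\lambda_a=(1+mx_a^*)^{-1/2}$. Then $\lambda\cdot x^*=\max_{x\in K}\lambda\cdot x=\mathbb E\max_{a\in A}\lambda_a$, where an empty maximum is $0$.*

*(c) For $j\le m$, we have $\Psi_j\le\sqrt{j/m}\,\Psi_m$ and $\Gamma_j\le\sqrt{j/m}\,\Gamma_m$.*

*(d) For any $x^1,\dots,x^m\in K$,*
$$\sum_{t,a}x^t_a(1-x^t_a)^{m-t+1}\le4\Psi_m,\qquad \sum_{t,a}(x^t_a-s_a)(1-x^t_a)^{m-t+1}\le4\Gamma_m .$$

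**The Algorithm:** Sleeping Follow the Regularized Leader (SFRL) plays arbitrarily on the first two rounds. It then runs epochs of lengths $1,1,2,2,4,4,\dots$, so at least $2m$ rounds precede an epoch of length $m$. Within an epoch we number the rounds $1,\dots,m$ and use the losses $c^t=\mathbf 1-r^t$.

Let $\hat P$ be the empirical distribution of the first $m$ sets of the game. Let $\hat\ell(\sigma)$ be the load of $\sigma$ under $\hat P$, and let $\hat\rho=\hat P(A\ne\emptyset)$. For a vector $L$ of estimated cumulative losses, put
$$z(L)=\arg\min_{z\in K(\hat P)}\{L\cdot z-F_m(z)\}.$$
On round $t$, SFRL uses a distribution $\mu^t$ over action lists such that
$$\big\|\mathbb E_{\sigma\sim\mu^t}\hat\ell(\sigma)-z(L^t)\big\|_1\le\hat\rho/m.\tag{2}$$

The adversary has seen the sample $\hat P$, so we do not use it for importance weights. Instead, each play leaves a *token*. The token charges the observed loss once per round, until the distribution that made the play would have repeated it. Figure 1 gives the details.

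```
L^1 = 0; start with no tokens
for t = 1, ..., m
    compute μ^t from L^t
    observe A^t
    for each live token j
        draw a fresh σ ~ μ^j; remove token j if σ(A^t) = a^j
    if A^t is not empty
        draw σ ~ μ^t, play a^t = σ(A^t), observe c^t[a^t]
        create token t
    g^t[a] = sum of c^j[a] over live tokens j with a^j = a
    L^{t+1} = L^t + g^t
```
Figure 1: One epoch of Algorithm SFRL.

The Frank–Wolfe method finds $\mu^t$. By Lemma 1(a) its linear step is a sort, so its iterates are explicit mixtures of lists. The objective is $(m^2/4)$-smooth and $(1/12)$-strongly convex on a set of diameter at most $\sqrt2$. The objective error after $N$ steps is therefore at most $m^2/N$ (Jaggi, 2013), and the $\ell_1$ error is at most $\sqrt{24nm^2/N}$. Either $\hat\rho\ge1/m$ or $K(\hat P)=\{0\}$, so (2) is reached in time polynomial in $n$ and $m$.

Let $\mathcal F^t$ be the full history up to and including the choice of $r^t$. Let $x^t=\mathbb E_{\sigma\sim\mu^t}\ell(\sigma)$ be the true load on round $t$. All loads have the same coordinate sum, so the regret of the epoch against $\sigma$ is $\mathbb E\sum_t(x^t-\ell(\sigma))\cdot c^t$. Let $Q^t_a$ be the number of live tokens of action $a$ at the end of round $t$, with $Q^0_a=0$.

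The analysis rests on three lemmas. The first converts regret on the charges $g^t$ into regret on the true losses. The second shows that the load of an action can fall only through its own charges. The third shows that replacing $P$ by $\hat P$ costs no more than the regret we are aiming for.

**Lemma 2.** *Run Figure 1 with any $\mathcal F^t$-measurable distributions $\mu^t$. Let $z^t,\kappa^t$ be nonnegative $\mathcal F^t$-measurable vectors such that*
$$z^j_a-z^t_a\le\kappa^j_a\,(L^t_a-L^j_a)\qquad\text{for all }a\text{ and }1\le j<t\le m+1.\tag{3}$$
*Let $W^t_a=\min\{z^t_a,\ \kappa^t_a(Q^{t-1}_a+2)/x^t_a\}$, with $W^t_a=z^t_a$ if $x^t_a=0$. Then every $u\ge0$ determined before the epoch satisfies*
$$\mathbb E\sum_t(z^t-u)\cdot c^t\le\mathbb E\sum_t(z^{t+1}-u)\cdot g^t+\mathbb E\sum_{t,a}z^t_a(1-x^t_a)^{m-t+1}+\mathbb E\sum_{t,a}W^t_a.\tag{4}$$
*Moreover, $\mathbb E\sum_t(Q^{t-1}_a+2)^2\le11m$ for each $a$. Both bounds also hold conditionally on the history before the epoch.*

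**Lemma 3.** *If $L'\ge L$ coordinatewise, then for each $a$,*
$$z_a(L)-z_a(L')\le\frac{4(1+mz_a(L))^{3/2}}{m^2}\,(L'_a-L_a).$$

**Lemma 4.** $\ m\,\mathbb E\max_\sigma\|\hat\ell(\sigma)-\ell(\sigma)\|_1\le C\,\Psi_m(P)$.

We also use the be-the-leader inequality (Kalai and Vempala, 2005). If each $z^t$ minimizes $L^t\cdot z-R(z)$ over a fixed set containing $u$, then
$$\sum_{t=1}^m(z^{t+1}-u)\cdot g^t\le R(z^1)-R(u).\tag{5}$$

**Theorem 1.** *For every $P$, every $T$ and every adaptive adversary, SFRL has regret*
$$\Re_T\le C\,\Psi_T(P)\le C\sqrt{nT}.$$

*Proof.* Fix an epoch and a list $\sigma$. Put $z^t=z(L^t)$, $u=\hat\ell(\sigma)$, and
$$\epsilon=\max_{\sigma'}\|\hat\ell(\sigma')-\ell(\sigma')\|_1+\hat\rho/m.$$
Then $\|x^t-z^t\|_1\le\epsilon$ and $\|\ell(\sigma)-u\|_1\le\epsilon$. Since $\mathbb E\hat\rho\le3\Psi_1\le3\Psi_m$, Lemma 4 gives $m\,\mathbb E\epsilon\le C\Psi_m$.

By Lemma 3, condition (3) holds with $\kappa^t_a=4(1+mz^t_a)^{3/2}/m^2$. The regret of the epoch is thus at most $2m\,\mathbb E\epsilon$ plus the three terms on the right of (4).

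By (5), and since $\varphi$ is $\frac12$-Lipschitz, the first term is at most $\mathbb EF_m(z^1)\le\Psi_m+m\,\mathbb E\epsilon/2$. By Lemma 1(d), the second is at most $4\Psi_m+m\,\mathbb E\epsilon$.

For the third, let $\bar x=\frac1m\sum_t\mathbb Ex^t\in K$. If $m\bar x_a\le1$, we use $W^t_a\le|z^t_a-x^t_a|+x^t_a$ and $\mathbb E\sum_tx^t_a=m\bar x_a\le3\varphi(m\bar x_a)$.

If $m\bar x_a>1$, we use the following bound, written without indices and with $q=Q^{t-1}_a+2$:
$$W\le2|z-x|+21\,q\sqrt{x/m}.$$
It follows from three cases.

- If $z\ge2x$, then $W\le z\le2|z-x|$.
- If $z<2x$ and $mx\le1$, then $W\le2x\le2\sqrt{x/m}$.
- Otherwise $1+mz\le3mx$, so $W\le4\cdot3^{3/2}q\sqrt{x/m}$.

By Cauchy–Schwarz and Lemma 2,
$$21\,\mathbb E\sum_t(Q^{t-1}_a+2)\sqrt{x^t_a/m}\le21\sqrt{11m\bar x_a}\le210\,\varphi(m\bar x_a).$$
The third term is therefore at most $2m\,\mathbb E\epsilon+210\Psi_m$. In total, the epoch has regret at most $215\Psi_m+6m\,\mathbb E\epsilon\le C\Psi_m$.

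It remains to sum over epochs. Complete the last epoch with zero losses, which leaves the regret unchanged. Each length $m$ is a power of two, is at most $T/2$, and occurs at most twice. By Lemma 1(c), the values $\Psi_m$ sum to at most $5\Psi_T$. Since $\varphi'\ge\frac13$ on $[0,1]$, each of the two initial rounds costs at most $P(|A|\ge2)\le3\Gamma_1\le3\Gamma_T\le3\Psi_T$. □

**A Matching Lower Bound** With a fixed hidden bias on each action, a learner offered a large set could do well by finding just one good action in it. Our adversary prevents this by subtracting what the learner already knows about each bias. The learner then gains nothing on average, while a list chosen with knowledge of the biases still does.

**Theorem 2.** *For every $P$ and $T$, $\ \Re^*_T(P)\ge\Gamma_T(P)/16$.*

*Proof.* Take $x^*$ and $\lambda$ from Lemma 1(b) with $m=T$. Let $\pi^*$ be a policy with load $x^*$, and put $y=x^*-s$. Fix an algorithm, and draw $\theta$ uniformly from $\{-1,1\}^n$.

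The adversary keeps a vector $M^t$, starting from $M^1=0$. It draws the rewards $r^t[a]\in\{0,1\}$ independently, with means $\frac12+\frac{\lambda_a}4(\theta_a-M^t_a)$. After action $a$ is played, it changes only that coordinate:
$$M^{t+1}_a=M^t_a+\tfrac{\lambda_a}{2}\big(1-(M^t_a)^2\big)\big(2r^t[a]-1\big).\tag{6}$$
This keeps $M^t\in[-1,1]^n$, so the means lie in $[0,1]$.

Let $\mathcal H^t$ consist of the algorithm's random seed and its observations before round $t$. Given $\mathcal H^t$, the coordinates of $\theta$ are independent with means $M^t$. This follows by induction: the likelihood of the next observation involves only $\theta_{a^t}$, and (6) is Bayes' rule.

Consequently, the algorithm earns $\frac12$ in expectation on each nonempty round. Also, $M^t_a$ is a martingale that moves by at most $\lambda_a/2$, and only when $a$ is played. Let $T\bar x_a$ be the expected number of plays of $a$. Then $\bar x\in K$, because it is an average of loads, and
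$$\mathbb E(M^t_a)^2\le\lambda_a^2T\bar x_a/4.\tag{7}$$

Now consider the following policy on sets with $|A|\ge2$. Draw $a\sim\pi^*(\cdot\mid A)$, play it if $\theta_a=1$, and otherwise play the smallest element of $A\setminus\{a\}$. Its load $u(\theta)$ has the form
$$u_a(\theta)=y_a(1+\theta_a)/2+(\text{a term not involving }\theta_a).$$
By conditional independence,
$$\mathbb E\big[u_a(\theta)(\theta_a-M^t_a)\mid\mathcal H^t\big]=\tfrac12y_a\big(1-(M^t_a)^2\big).$$

For each fixed $\theta$, Lemma 1(a) shows that the best list earns at least as much in expectation as this policy. By (7), the regret averaged over $\theta$ is at least
$$\sum_{t,a}\frac{\lambda_ay_a}{8}\big(1-\mathbb E(M^t_a)^2\big)\ge\frac T8\Big(\lambda\cdot y-\frac14\sum_a\lambda_a^3Ty_a\bar x_a\Big).$$
Both $\lambda_a^2Ts_a$ and $\lambda_a^2Ty_a$ are at most $1$, so $\lambda_a^2Ty_a\bar x_a\le y_a+(\bar x_a-s_a)$. By Lemma 1(b), $\lambda\cdot(\bar x-s)\le\lambda\cdot y$. The last sum is therefore at most $2\lambda\cdot y$, and some $\theta$ gives regret at least $T\lambda\cdot y/16$. Finally, (1) gives $T\lambda\cdot y\ge\Gamma_T$. □

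The two theorems determine the minimax regret whenever no round is forced. They also do so whenever some default action is always available, as the following corollary shows.

**Corollary 1.** *If $s_a>0$ for at most one action, then $\Re_T^*(P)=\Theta(\Gamma_T(P))$ with universal constants. SFRL attains this rate when forced rounds are presented to it as empty.*

*Proof.* Say $s_a=0$ for $a\ne1$. Let $P^\circ$ be $P$ with singletons replaced by the empty set, so that $K(P^\circ)=K(P)-s$. Forced rounds cause no regret, so Theorem 1 gives the bound $C\Psi_T(P^\circ)$.

Every $y\in K(P^\circ)$ satisfies $\sum_{a\ne1}\varphi(Ty_a)\le\Gamma_T(P)$. Choose $y'\in K(P^\circ)$ with $y'_1=0$. Then $y_1\le\sum_{a\neq1}y'_a$, so subadditivity of $\varphi$ gives $\varphi(Ty_1)\le\sum_{a\ne1}\varphi(Ty'_a)\le\Gamma_T(P)$. Hence $\Psi_T(P^\circ)\le2\Gamma_T(P)$, and Theorem 2 completes the proof. □

**Forced Rounds:** A forced round is a free observation. When many actions are often forced, $\Gamma_T$ can be much smaller than $\Psi_T$. For this case we keep the epochs and Figure 1, but obtain $\mu^t$ by following the perturbed leader. Figure 2 gives the rule, which we call Balanced Follow the Perturbed Leader (BFPL).

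```
Before an epoch of length m, with h = 1 + ln n:
    S[a] = number of times {a} occurs among sets 1, ..., m of the game
    k[a] = h + S[a]
    for each set A among sets m+1, ..., 2m of the game, in order
        if |A| ≥ 2, add 1 to a smallest k[a] with a in A
    η[a] = sqrt(h k[a]) / m
To draw from μ^t:
    draw independent standard exponentials Z[a]
    sort the actions by increasing L^t[a] - Z[a]/η[a]
```
Figure 2: The list distributions of Algorithm BFPL.

For one epoch, define
$$G=\sum_a\big(\sqrt{k_a}-\sqrt{h+S_a}\big),\qquad f(k)=\mathbb E_{A\sim P}\Big[\mathbf 1\{|A|\ge2\}\max_{a\in A}k_a^{-1/2}\Big].$$
Let $w$ be the largest of the ratios $(h+S_a)/(h+ms_a)$ and their reciprocals.

**Lemma 5.** $\ \mathbb Ew\le27$, $\ \mathbb EG\le11\,\Gamma_m$, *and* $\ m\,\mathbb Ef(k)\le3\,\mathbb EG$.

**Theorem 3.** *For every $P$, every $T$ and every adaptive adversary, BFPL has regret at most $C\sqrt{1+\ln n}\;\Gamma_T(P)$.*

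*Proof.* Fix an epoch and a list $\sigma$, and condition on the history before the epoch. Put $z^t=x^t-s$ and $u=\ell(\sigma)-s$, so that the left side of (4) is the regret of the epoch.

Raising the other coordinates of $L$ cannot make $a$ less likely to be played. Raising $L_a$ by $d$ multiplies that probability, on each set, by at least $e^{-\eta_ad}$. Hence (3) holds with $\kappa^t_a=\eta_az^t_a$.

For the first term of (4), fix $Z$ and a set $A$ with $|A|\ge2$. Apply (5) on the unit vectors indexed by $A$, with $R(z)=\sum_az_aZ_a/\eta_a$. Averaging over $A$ and $Z$, and using $\mathbb E\max_aZ_a\le h$, bounds the term by $\sqrt h\,m f(k)$. The second term is at most $4\Gamma_m$ by Lemma 1(d).

For the third term, read $0/0$ as $0$. A round with $A^t=\{a\}$ removes all earlier tokens of $a$. Thus $Q^t_a\le1+\tilde Q^t_a$, where $\tilde Q^t_a$ counts the live tokens created on unforced rounds. Round $t$ creates such a token with probability $z^t_a$, and its expected lifetime is at most $1/x^t_a$. So $\mathbb E\sum_t\tilde Q^t_a\le\mathbb E\sum_tz^t_a/x^t_a$.

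Let $\bar z=\frac1m\sum_t\mathbb Ez^t$ and $\bar x=s+\bar z\in K$. Since $z^t_a\le x^t_a$ and $v\mapsto v/(s_a+v)$ is concave,
$$\mathbb E\sum_tW^t_a\le\eta_a\,\mathbb E\sum_t\Big(\tilde Q^{t-1}_a+\frac{3z^t_a}{x^t_a}\Big)\le\frac{4\eta_am\bar z_a}{\bar x_a}.$$
The same sum is also at most $m\bar z_a$. Using $k_a\ge h$,
$$\mathbb E\sum_tW^t_a\le m\bar z_a\min\Big\{1,\frac{4\sqrt{hk_a}}{m\bar x_a}\Big\}\le5\sqrt h\,\frac{m\bar z_a\sqrt{k_a}}{h+m\bar x_a}.$$
Now $\sqrt{k_a}\le(\sqrt{k_a}-\sqrt{h+S_a})+\sqrt{w(h+m\bar x_a)}$. Summing over $a$ and using (1) bounds the third term by $5\sqrt h\,(G+2\sqrt w\,\Gamma_m)$.

Removing the conditioning and applying Lemma 5, the epoch has regret at most $C\sqrt h\,\Gamma_m$. The sum over epochs is as in Theorem 1, with $\Gamma$ in place of $\Psi$. □

## 3 Examples

**Equal marginals.** The example of Section 1 has no forced rounds. If one of the $k$ occasional ads is chosen uniformly on each round, each can be given load $1/k$, so $\Psi_T\ge k\varphi(T/k)$. The minimax regret is then $\Theta(\sqrt{kT})$ for $T\ge k$.

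If instead they appear together with probability $1/k$, their loads sum to at most $1/k$. Then $\varphi(T)\le\Psi_T\le\sqrt{2T}+\sqrt T$, and the minimax regret is $\Theta(\sqrt T)$.

**Nested sets.** Let $A=\{1,\dots,k\}$ with probability $p_k$, where $p_2\ge\dots\ge p_n$ sum to one. By Lemma 1(a), playing the largest available index satisfies the first-order condition for maximizing $\sum_{a\ge2}\varphi(Tx_a)$. Action 1 adds at most $\varphi(T)\le\sum_k\varphi(Tp_k)$. Hence
$$\Re^*_T(P)=\Theta\Big(\sum_k\min\{Tp_k,\sqrt{Tp_k}\}\Big).$$
Take $p_k\propto k^{-\beta}$ with $\beta$ fixed and $n\ge T$, a regime in which the bound $\sqrt{nT}$ says nothing. The minimax regret is $\Theta(T^{1/\beta})$ for $1<\beta<2$, $\Theta(\sqrt T\log T)$ for $\beta=2$, and $\Theta(\sqrt T)$ for $\beta>2$.

**The factor in Theorem 3 is necessary.** Let $n\ge16$ and $T\ge n\ln n$. Let $P$ be uniform on the $n$ singletons and the full set. Concavity of $\varphi$ gives $\Gamma_T\le\frac12\sqrt{T/(n+1)}$.

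Choose an action $b$ uniformly. Use independent Bernoulli rewards with mean $\frac12+\Delta$ for $b$ and $\frac12$ for the others, where $\Delta^2=(n+1)\ln n/(32T)$. Action $b$ is available on $2T/(n+1)$ rounds in expectation. The Kullback–Leibler divergence of the observed history from its law with all means $\frac12$ is therefore at most $4\Delta^2\cdot2T/(n+1)=\frac14\ln n$.

By Fano's inequality, on a round with the full set the algorithm plays $b$ with probability at most $\frac14+\ln2/\ln n\le\frac12$. Thus
$$\Re_T^*(P)\ge\frac{T\Delta}{2(n+1)}\ge\frac16\sqrt{\ln n}\;\Gamma_T(P).$$

## 4 Conclusions

Against an adaptive adversary, the regret of a sleeping bandit problem is governed by how evenly the plays can be spread over the actions. This gives the minimax regret up to universal constants when at most one action is ever forced, and up to $\sqrt{\log n}$ for every distribution.

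Three questions remain. One is to find a constant-factor formula when many actions can be forced. Another is whether Theorem 2, whose adversary is adaptive, also holds for oblivious adversaries. Finally, SFRL takes polynomial time but is much slower than the algorithm of Schneider and Zimmert (2023), and it would be useful to obtain Theorem 1 with nearly linear time per round.

## A Omitted Proofs

**Proof of Lemma 1.** (a) We have $v\cdot x=\mathbb E\sum_{a\in A}\pi(a\mid A)v_a$, which is maximized separately on each set. The list that sorts by decreasing $v$ is a maximizer. So the compact convex set $K$ has the same support function as the convex hull of the $\ell(\sigma)$, and the two sets are equal.

(b) The gradient of $F_m$ at $x^*$ is $m\lambda/2$. Apply first-order optimality and part (a).

(c) The derivative of $v\mapsto\varphi(jv)/\sqrt j$ is $1/(2\sqrt{1/j+v})$, which increases with $j$. Integrate from $0$ to $x_a$, or from $s_a$ to $x_a$. Then sum over $a$ and maximize over $x\in K$.

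(d) Put $j=m-t+1$. Since $(1-x)^j\le(1+jx)^{-1/2}$, inequality (1) and part (c) give
$$\sum_ax^t_a(1-x^t_a)^j\le2\Psi_j/j\le2\Psi_m/\sqrt{jm}.$$
Summing over $j\le m$ gives $4\Psi_m$. The second bound is identical, with $x^t_a-s_a$ and $\Gamma$. □

**Proof of Lemma 2.** We prove (4) one action at a time and drop the subscript $a$. For $j\le t$, let $I^{j,t}$ indicate that $a^j=a$ and token $j$ is live at the end of round $t$. Put $\tau^j=\sum_{t=j}^mI^{j,t}$. Then
$$Q^t=\sum_{j\le t}I^{j,t},\qquad g^t=\sum_{j\le t}c^jI^{j,t}\le Q^t.$$

Given $\mathcal F^j$, action $a$ is played on round $j$ with probability $x^j$. On a later round $t$, given $\mathcal F^t$, the token, if live, is removed with the same probability $x^j$. Therefore
$$\mathbb E[\tau^j\mid\mathcal F^j]=1-(1-x^j)^{m-j+1}\le1,\tag{8}$$
and, for $v\ge j$ and $x^j>0$,
$$\mathbb E\Big[\sum_{t\ge v}I^{j,t}\ \Big|\ \mathcal F^{v+1}\Big]\le I^{j,v}/x^j.\tag{9}$$

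Different tokens are dependent, but we only need their total overlap. For $i>j$ we have $\sum_{v\ge i}I^{j,v}I^{i,v}\le I^{j,i-1}\tau^i$, and $I^{j,i-1}$ is $\mathcal F^i$-measurable. Two applications of (8) give
$$\mathbb E\Big[\sum_{i>j}\sum_{v\ge i}I^{j,v}I^{i,v}\ \Big|\ \mathcal F^j\Big]\le\mathbb E\Big[\sum_{i>j}I^{j,i-1}\ \Big|\ \mathcal F^j\Big]\le1.\tag{10}$$
By (8), $\mathbb E\sum_tQ^t\le m$. Expanding the square and using (10) gives $\mathbb E\sum_t(Q^t)^2\le3m$. Hence $\mathbb E\sum_t(Q^{t-1}+2)^2\le11m$.

Next put $D^j=\sum_{t\ge j}I^{j,t}(z^j-z^{t+1})_+$. Since $0\le c^j\le1$,
$$\sum_t(z^{t+1}-u)g^t\ge\sum_j\big((z^j-u)c^j\tau^j-D^j\big).$$
By (8) and $u\ge0$,
$$\mathbb E\big[(z^j-u)c^j\tau^j\mid\mathcal F^j\big]\ge(z^j-u)c^j-z^j(1-x^j)^{m-j+1}.$$
It remains to show that $\mathbb E[D^j\mid\mathcal F^j]\le W^j$.

First, $D^j\le z^j\tau^j$, which gives the bound $z^j$. Now suppose $x^j>0$. By (3),
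$$D^j\le\kappa^j\sum_{t\ge j}I^{j,t}\sum_{v=j}^tQ^v=\kappa^j\sum_{v\ge j}Q^v\sum_{t\ge v}I^{j,t}.$$
Since $Q^v$ is $\mathcal F^{v+1}$-measurable, (9) gives
$$\mathbb E[D^j\mid\mathcal F^j]\le\frac{\kappa^j}{x^j}\,\mathbb E\Big[\sum_{v\ge j}Q^vI^{j,v}\ \Big|\ \mathcal F^j\Big].$$
Finally, $Q^v\le Q^{j-1}+1+\sum_{j<i\le v}I^{i,v}$. By (8) and (10), the last expectation is at most $Q^{j-1}+2$.

Every step conditions on at least $\mathcal F^1$, so the conditional version follows as well. □

**Proof of Lemma 3.** Write $z=z(L)$ and $z'=z(L')$, and let $\pi,\pi'$ be policies with these loads under $\hat P$. Let $\gamma(v)=m/(2\sqrt{1+mv})$, the derivative of $\varphi(mv)$. Define prices
$$p_a=L_a-\gamma(z_a),\qquad p'_a=L'_a-\gamma(z'_a).$$
By first-order optimality and Lemma 1(a), on each set in the support of $\hat P$, the policy $\pi$ plays only actions of least $p_a$. Likewise, $\pi'$ plays only actions of least $p'_a$.

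We claim that $B=\{a:p'_a<p_a\}$ is empty. For $a\in B$, the inequality $L'_a\ge L_a$ gives $\gamma(z'_a)>\gamma(z_a)$, so $z'_a<z_a$.

On the other hand, suppose that $\pi$ plays some $a\in B$ with positive probability on a set $A$ in the support. Every $b\in A\setminus B$ then satisfies $p'_a<p_a\le p_b\le p'_b$, so $\pi'$ plays only within $B$ on $A$. Hence $\sum_{a\in B}z'_a\ge\sum_{a\in B}z_a$, which forces $B=\emptyset$.

Since $\gamma$ is convex, it follows that
$$L'_a-L_a\ge\gamma(z'_a)-\gamma(z_a)\ge\frac{m^2}{4(1+mz_a)^{3/2}}\,(z_a-z'_a).\qquad\square$$

**Proof of Lemma 4.** We use the following standard bound (Dudley, 1978; Haussler, 1995). Let $\mathcal C$ be a class of $\pm1$-valued functions of VC dimension at most $d$. For any points $v_1,\dots,v_N$ and independent uniform signs $\xi_i$,
$$\mathbb E\max_{\chi\in\mathcal C}\sum_{i=1}^N\xi_i\chi(v_i)\le C_0\sqrt{dN},\tag{11}$$
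where $C_0$ is universal.

Take $x^*$ and $\lambda$ from Lemma 1(b), so that $\Psi_m=\sum_a(1/\lambda_a-1)$. For $j\ge0$, let *layer* $j$ consist of the nonempty sets $A$ with $2^{-j-1}<\max_{a\in A}\lambda_a\le2^{-j}$, and let $p_j$ be its probability. All its sets lie in $V_j=\{a:\lambda_a\le2^{-j}\}$. Write $n_j=|V_j|$. By Lemma 1(b) and (1),
$$m\sum_{j\ge0}p_j2^{-j}\le2m\,\lambda\cdot x^*\le4\Psi_m.\tag{12}$$
Summing a geometric series for each action gives
$$\sum_{j\ge1}n_j2^j\le\sum_{a:\lambda_a\le1/2}\frac2{\lambda_a}\le4\Psi_m.\tag{13}$$

Let $e_j(\sigma)$ be the contribution of layer $j$ to $\hat\ell(\sigma)-\ell(\sigma)$. The triangle inequality gives $\mathbb E\max_\sigma\|e_0(\sigma)\|_1\le2p_0$. For $j\ge1$, write
$$\|e_j(\sigma)\|_1=\max_{b\in\{-1,1\}^n}\ (\mathbb E_{\hat P}-\mathbb E_P)\big[\mathbf 1\{A\text{ in layer }j\}\,b_{\sigma(A)}\big].$$
The value $b_{\sigma(A)}$ is the sign of $\sum_{a\in A}b_a2^{-\mathrm{rank}_\sigma(a)}$. On layer $j$ these functions are homogeneous linear threshold functions of $n_j$ variables, so their VC dimension is at most $n_j$.

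Symmetrize, and apply (11) to the sample points in layer $j$, whose expected number is $mp_j$. By Jensen's inequality,
$$m\,\mathbb E\max_\sigma\|e_j(\sigma)\|_1\le2C_0\sqrt{mp_jn_j}\le C_0\big(mp_j2^{-j}+n_j2^j\big).$$
Summing over layers with (12) and (13) gives the bound $8(1+C_0)\Psi_m$. □

**Proof of Lemma 5.** Put $v_a=h+ms_a$. Since $S_a$ is binomial and $h/v_a\le1$,
$$\mathbb Ee^{hS_a/v_a}\le\exp\big(ms_a(e^{h/v_a}-1)\big)\le e^{2h}.$$
Hence $\mathbb E\max_a(h+S_a)/v_a\le1+(\ln n+2h)/h\le4$.

The reciprocal $v_a/(h+S_a)$ is at most $17$ unless $ms_a>16h$ and $S_a<ms_a/2$, and it is always at most $1+ms_a$. By the Chernoff bound, the exceptional event has probability at most $e^{-ms_a/8}\le e^{-h}e^{-ms_a/16}$. Since $(1+v)e^{-v/16}\le16$, these events contribute at most $16ne^{-h}\le6$ in total. Thus $\mathbb Ew\le4+17+6=27$.

Next condition on $S$, and let $my_a$ be the expected number of increments of $k_a$. Each step of the loop applies a policy, determined by the earlier steps, to a fresh set. Therefore $s+y\in K$. By Jensen's inequality and (1),
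$$\mathbb E[G\mid S]\le\sum_a\frac{my_a}{\sqrt{h+S_a+my_a}}\le\sqrt w\sum_a\frac{my_a}{\sqrt{1+m(s_a+y_a)}}\le2\sqrt w\,\Gamma_m .$$
So $\mathbb EG\le2\sqrt{27}\,\Gamma_m\le11\,\Gamma_m$.

Finally, let $k^{(i)}$ be the counters after $i$ steps of the loop. For $v\ge1$ we have $\sqrt{v+1}-\sqrt v\ge1/(3\sqrt v)$. Step $i$ therefore increases $G$ by at least $f(k^{(i-1)})/3$ in conditional expectation. The counters only grow, so $f(k^{(i-1)})\ge f(k)$. Summing over the $m$ steps gives $\mathbb EG\ge m\,\mathbb Ef(k)/3$. □
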